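# An Ultrametric Based on the Efficient Determination Criterion and Its Critical Penalty on Balanced Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small the penalty of the efficient determination criterion (EDC) can be when its merging statistic is used to estimate a partition Markov model. The chain is stationary, irreducible and aperiodic, of finite order on a finite alphabet. For two fixed parts we obtain an exact series test, which shows that the published consistency theorem for the penalty ln ln n needs a constant larger than one. We then replace the EDC statistic by its single-linkage ultrametric. The same test guarantees strong consistency for growing initial partitions, provided that their parts are visited often enough and are not redefined too frequently. Our main theorem shows that, when the parts have asymptotically equal probabilities and their number diverges, the critical penalty decreases with that number, and it gives the exact asymptotic value. As an application, we construct an estimator that requires no knowledge of the order and whose critical penalty is an explicit multiple of (ln ln n)²/ln n. It is strongly consistent with every positive multiple of ln ln n, with every positive constant penalty, and with some penalties that tend to zero.

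**Keywords:** partition Markov models; efficient determination criterion; ultrametric; law of the iterated logarithm

## 1. Introduction

García, González-López and Gomez Sanchez [1] estimate partition Markov models [2] through a statistic derived from the efficient determination criterion (EDC) of [3], and they propose the penalty $\ln\ln n$. Our purpose is to determine when that penalty works, and to show that a different use of the same statistic admits much smaller ones. We first set up the model and then review what is known.

Let $(X_t)$ be a stationary Markov chain of order at most $o^*$ on a finite alphabet $\Delta$. Write $\pi(s)$ for the stationary probability of a word $s$, and $\Omega_o=\{s\in\Delta^o:\pi(s)>0\}$. For $o\ge o^*$ and $s\in\Omega_o$, let $P(\cdot|s)$ be the law of the symbol that follows $s$. We assume throughout that the chain of words on $\Omega_{o^*}$ is irreducible and aperiodic, and that
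$$d=\max_s|\operatorname{supp}P(\cdot|s)|-1\ge1 .$$
If all transitions are positive, then $d=|\Delta|-1$.

**Definition 1** ([2])**.** *Let $o\ge o^*$. A partition $\mathcal P=\{\Gamma_1,\dots,\Gamma_M\}$ of $\Omega_o$ is good if $P(\cdot|s)$ takes a single value $P_i$ on each part $\Gamma_i$. Two parts are equivalent if $P_i=P_j$. Joining all equivalent parts gives the minimal partition $\mathcal P^*_o$, whose elements we call classes.*

The number of classes and their stationary probabilities do not depend on $o$. The *weight* of $\Gamma_i$ is $\pi_i=\sum_{s\in\Gamma_i}\pi(s)$, and the *dimension* of its class is $|\operatorname{supp}P_i|-1$.

Let $N_n(\Gamma,a)$ count the times $o<t\le n$ with $X_{t-o}^{t-1}\in\Gamma$ and $X_t=a$. Put $N_n(\Gamma)=\sum_aN_n(\Gamma,a)$. For $\alpha>0$, a strictly increasing function $\gamma$ and a positive sequence $(w_n)$, the criterion is
$$\mathrm{EDC}(X_1^n,\mathcal P)=\sum_{\Gamma\in\mathcal P,\,a\in\Delta}N_n(\Gamma,a)\ln\frac{N_n(\Gamma,a)}{N_n(\Gamma)}-\gamma\Big(\frac{(|\Delta|-1)M}{\alpha}\Big)w_n .$$
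Let $\hat P_i$ and $\hat P_{ij}$ be the empirical transition laws of $\Gamma_i$ and $\Gamma_i\cup\Gamma_j$, and let $D$ denote relative entropy. Joining $\Gamma_i$ and $\Gamma_j$ lowers the log-likelihood by
$$G_n(i,j)=N_n(\Gamma_i)D(\hat P_i\|\hat P_{ij})+N_n(\Gamma_j)D(\hat P_j\|\hat P_{ij}),\tag{1}$$
and it lowers the penalty term by
$$\lambda_n=w_n\Big[\gamma\Big(\frac{(|\Delta|-1)M}{\alpha}\Big)-\gamma\Big(\frac{(|\Delta|-1)(M-1)}{\alpha}\Big)\Big].$$
The statistic of [1] is $\delta_{\mathcal P}(i,j)=G_n(i,j)/\lambda_n$. A merge increases the EDC exactly when $\delta_{\mathcal P}(i,j)<1$. We call $\lambda_n$ the *penalty*. When $\gamma$ is the identity, $\lambda_n=(|\Delta|-1)w_n/\alpha$.

For a fixed, known order, strong consistency was proved in [2] for $w_n=\ln n$, and in [4] when $w_n/\ln\ln n\to\infty$ and $w_n/n\to0$. Theorem 1 and Corollary 1 of [1] assert it for $w_n=\ln\ln n$ with arbitrary $\alpha$ and $\gamma$. Penalties of this size go back to Hannan and Quinn [5]. For the order of a Markov chain they are studied in [6], and in [7] with a large constant and candidate orders growing logarithmically. A convex clustering estimator of the partition, consistent in probability at fixed order, is given in [8]. We know of no published strong consistency result for partition Markov models with a penalty of smaller order than $\ln\ln n$.

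We join parts by single linkage. The associated ultrametric is classical [9], and dendrograms of the BIC statistic, with complete linkage, already appear in [10]. The closest probabilistic result is due to Penrose [11]: the longest edge of the minimal spanning tree of $b$ standard normal points in $\mathbb R^q$, $q\ge2$, is asymptotic in probability to $(q-1)\ln\ln b/\sqrt{2\ln b}$. The shrinking of the gaps in a large Gaussian sample is the mechanism behind our main theorem. Strong consistency, however, depends on the rare large gaps that appear as the sample evolves, and these lead to a different formula.

Theorem 1 below gives the exact condition on a nondecreasing penalty for a fixed pair of parts, and it corrects [1]. Theorem 2 shows that this condition remains sufficient for the ultrametric on all *admissible* sequences of partitions (Definition 3), which allow orders proportional to $\ln n$. Theorem 3 is the main result. For admissible partitions with $M_n\to\infty$ parts of asymptotically equal weights, it identifies the critical penalty as $\ell(n,M_n)$, where
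$$\ell(n,M)=\frac12\Big(\sqrt{\ln M+\ln\ln n+d\ln\ln M}-\sqrt{\ln M}\Big)^2 .\tag{2}$$

Section 2 proves these theorems. Section 3 builds suitable partitions from the data when the order is unknown. Section 4 contains the conclusions.

## 2. Efficient Determination Criterion

The triangle inequality stated for $\delta_{\mathcal P}$ in Theorem 3 of [1] does not hold. Take $o=2$, the partition into single states, and the sample $011011001$. Then $G_9(01,11)=\ln16$ and $G_9(01,10)=G_9(10,11)=\ln(64/27)$, whereas $(64/27)^2<16$. The following modification restores the inequality.

**Definition 2.** *For visited parts of $\mathcal P$, let*
$$\delta^*_{\mathcal P}(i,j)=\min_{i=i_0,i_1,\dots,i_k=j}\ \max_{1\le l\le k}\delta_{\mathcal P}(i_{l-1},i_l).$$
*The estimator $\hat{\mathcal P}_n$ joins $\Gamma_i$ and $\Gamma_j$ whenever $\delta^*_{\mathcal P}(i,j)<1$.*

The function $\delta^*_{\mathcal P}$ is symmetric and vanishes exactly when $\hat P_i=\hat P_j$. Concatenating paths gives $\delta^*_{\mathcal P}(i,k)\le\max\{\delta^*_{\mathcal P}(i,j),\delta^*_{\mathcal P}(j,k)\}$. Hence $\delta^*_{\mathcal P}<1$ is an equivalence relation for every sample.

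The initial partition may depend on $n$.

**Definition 3.** *A nonrandom sequence of good partitions $\mathcal P_n$ of $\Omega_{o_n}$, $o_n\ge o^*$, is admissible if, for some $J$ and all large $n$,*

*i. $m_n:=n\min_{\Gamma\in\mathcal P_n}\pi(\Gamma)\ge o_n(\ln n)^6$;*

*ii. $\mathcal P_t\ne\mathcal P_{t-1}$ for at most $J$ values of $t\in(n,2n]$.*

*The estimator computed from $\mathcal P_n$ is strongly consistent if, almost surely, $\hat{\mathcal P}_n=\mathcal P^*_{o_n}$ for all large $n$.*

For example, let $p$ be the smallest positive transition probability. Every word of $\Omega_o$ has probability at least a constant times $p^o$. The partitions into single states are therefore admissible for $o_n=\lfloor\kappa\ln n\rfloor$ with $0<\kappa<1/\ln(1/p)$.

We use three published results.

**(F1)** ([12], Theorem 3.1.) Consider a stationary, irreducible, aperiodic finite chain with total variation mixing time $T$ at level $1/8$. Let $N$ count its visits, in $k$ steps, to a set of probability $\mu$. For $0\le\eta\le1$ and an absolute constant $C$,
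$$\mathrm{Prob}(|N-k\mu|\ge\eta k\mu)\le Ce^{-\eta^2k\mu/(72T)}.$$

**(F2)** ([13], Theorem 4.) Independent uniform variables on $[0,1]$, with empirical distribution functions $F_k$, can be coupled with a Kiefer process $K$ so that, for all $N\ge2$ and $z>0$,
$$\mathrm{Prob}\Big(\max_{k\le N}\sup_y|k(F_k(y)-y)-K(y,k)|>(C\ln N+z)\ln N\Big)\le Ce^{-cz}.$$
Here $C,c>0$ are absolute constants.

**(F3)** (Kolmogorov's test; [14], Section 4.12, and [15].) Let $W$ be a standard Brownian motion in $\mathbb R^q$, and let $\phi$ be positive, continuous and nondecreasing. The probability that $|W(t)|>\sqrt t\,\phi(t)$ for arbitrarily large $t$ is $0$ or $1$ according as $\int^\infty\phi^qe^{-\phi^2/2}\,dt/t$ converges or diverges.

We also use two elementary properties of our chain. The mixing time on $\Omega_o$ is at most $o$ plus the mixing time on $\Omega_{o^*}$, and so is $O(o)$. Moreover, there is $k_0$ such that, for $u\ge o^*$ and every event $E$ determined by $(X_t)_{t>u+k_0}$,
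$$\tfrac12\mathrm{Prob}(E)\le\mathrm{Prob}(E\mid X_1^u)\le2\,\mathrm{Prob}(E).\tag{3}$$

Given independent standard Brownian motions $W_i$ and weights $\pi_i$, put
$$Z_i(t)=\frac{W_i(t)}{\sqrt t},\qquad U_{ij}(t)=\frac{\sqrt{\pi_j}\,Z_i(t)-\sqrt{\pi_i}\,Z_j(t)}{\sqrt{\pi_i+\pi_j}} .\tag{4}$$
For $i\neq j$, the process $U_{ij}$ has the law of $Z_i$. The joint law of all these processes is unchanged by rescaling time. Below, $C$ and $c$ are positive constants that may change from line to line.

**Proposition 1.** *Let $\mathcal P$ be a good partition of $\Omega_o$. The chain can be coupled with independent standard Brownian motions $W_i$, one for each part and of the dimension of its class, with the following property. Suppose that $n\ge n_0$ and $n\min_k\pi_k\ge o(\ln n)^6$. Then, with probability at least $1-n^{-2}$, for all real $t\in[n,2n]$ and all integers $0\le u\le n/(\ln n)^2$, the sample $X_{u+1}^{\lfloor t\rfloor}$ visits every part and its statistics (1) satisfy:*

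*i. $\big|\sqrt{2G(i,j)}-|U_{ij}(t)|\big|\le C/\sqrt{\ln n}$ for all equivalent parts;*

*ii. $G(i,j)\ge c\,n\min_k\pi_k$ for all nonequivalent parts.*

*The constants $n_0,C,c$ depend only on the chain.*

**Proof.** Put $L=\ln n$, $\eta=L^{-2}$ and $\nu_i=n\pi_i\ge oL^6$. There are at most $n$ parts.

As in [16], attach to each part an independent sequence of i.i.d. symbols with law $P_i$. Draw the first state from $\pi$ and, at each visit to $\Gamma_i$, append the next unused symbol of its sequence. Since $\mathcal P$ is good, this generates the chain.

For $a\in\operatorname{supp}P_i$, let $S_i(k)_a$ be the number of occurrences of $a$ among the first $k$ symbols of sequence $i$, minus $kP_i(a)$, divided by $\sqrt{P_i(a)}$. The increments of $S_i$ have identity covariance on the hyperplane orthogonal to $\sqrt{P_i}$. Apply (F2) independently to each sequence. We obtain standard Brownian motions $\widetilde W_i$ on these hyperplanes, not depending on $n$. Set $W_i(t)=\widetilde W_i(\pi_it)/\sqrt{\pi_i}$.

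Outside an event of probability $n^{-2}$, the following hold for all $i$:
$$\max_{k\le2n}|S_i(k)-\widetilde W_i(k)|\le CL^2,\qquad \sup_{y\le3\nu_i}|\widetilde W_i(y)|\le C\sqrt{\nu_iL},$$
$$\sup_{y,y'\le3\nu_i,\ |y-y'|\le\eta\nu_i}|\widetilde W_i(y)-\widetilde W_i(y')|\le C\sqrt{\nu_i/L},\qquad \sup_{t\le2n}|N_{\lfloor t\rfloor}(\Gamma_i)-t\pi_i|\le C\eta\nu_i .$$
The first bound is (F2). The second and third follow from the reflection principle and a union bound over intervals of length $\eta\nu_i$. For the fourth, take an integer $t\le 2n$ with $t-o\ge\eta n$. By (F1), a deviation of $\eta\nu_i$ from $(t-o)\pi_i$ has probability at most $Ce^{-c\eta^2\nu_i/o}\le Ce^{-cL^2}$. Smaller $t$ are covered by the monotonicity of the counts, since $o\le\eta n$.

The sample $X_{u+1}^{\lfloor t\rfloor}$ uses the symbols of sequence $i$ numbered from $N_{u+o}(\Gamma_i)+1$ to $N_{\lfloor t\rfloor}(\Gamma_i)$, and $N_{u+o}(\Gamma_i)=O(\eta\nu_i)$. Its count is therefore $N_i=t\pi_i(1+O(\eta))$. Its normalized error $e_i=\big((\hat P_i(a)-P_i(a))/\sqrt{P_i(a)}\big)_a$ satisfies $N_ie_i=\widetilde W_i(t\pi_i)+O(\sqrt{\nu_i/L})$. Consequently,
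$$\sqrt{t\pi_i}\,e_i=Z_i(t)+O(L^{-1/2}),\qquad |Z_i(t)|=O(\sqrt L),\qquad |e_i|=O(\eta).\tag{5}$$

If two laws $P',P''$ on $\operatorname{supp}P_i$ are within $O(\eta)$ of $P_i$, Taylor's formula gives
$$2D(P'\|P'')=(1+O(\eta))\sum_a\frac{(P'(a)-P''(a))^2}{P_i(a)}.$$
For equivalent parts it follows that
$$2G(i,j)=(1+O(\eta))\frac{N_iN_j}{N_i+N_j}|e_i-e_j|^2 .$$
Together with (5), this proves i. Pinsker's inequality gives $G(i,j)\ge\frac14\min(N_i,N_j)\|\hat P_i-\hat P_j\|_1^2$. The chain has finitely many distinct transition laws, so ii follows from (5). □

We can now decide which penalties work for a fixed pair of parts.

**Theorem 1.** *Let $\Gamma_i\ne\Gamma_j$ be equivalent parts of a fixed good partition, in a class of dimension $q\ge1$. Let $(\lambda_n)$ be positive and nondecreasing. If*
$$\sum_n\frac{\lambda_n^{q/2}e^{-\lambda_n}}{n}<\infty,\tag{6}$$
*then, almost surely, $\delta_{\mathcal P}(i,j)<1$ for all large $n$. Otherwise, almost surely, $\delta_{\mathcal P}(i,j)>1$ for infinitely many $n$.*

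**Proof.** Apply Proposition 1 with $n=2^k$ and the Borel–Cantelli lemma. Almost surely,
$$\sqrt{2G_{\lfloor t\rfloor}(i,j)}=|U_{ij}(t)|+O((\ln t)^{-1/2}).\tag{7}$$
The law of the iterated logarithm gives $\limsup G_n(i,j)/\ln\ln n=1$. This settles the case of bounded $\lambda_n$.

Suppose that $\lambda_n\to\infty$. Replacing $\lambda_n$ by $\min(\lambda_n,2\ln\ln n)$ changes neither the conclusions nor the convergence of (6), so we make this replacement. Let $\phi$ interpolate $\sqrt{2\lambda_n}$ linearly. The functions $\phi\pm1/\phi$ are eventually nondecreasing, and their integrals in (F3) converge exactly when (6) holds. The error in (7) is $o(1/\phi(t))$. Apply (F3) to $\phi-1/\phi$ in the convergent case and to $\phi+1/\phi$ in the divergent case. □

**Remark 1.** The penalty $c\ln\ln n$ satisfies (6) exactly when $c>1$. The penalty $\ln\ln n+c\ln\ln\ln n$ does so exactly when $c>1+q/2$. Splitting one class in two shows that Theorem 1 and Corollary 1 of [1] fail in general, for instance when $\gamma$ is the identity, $\alpha=2$ and $|\Delta|\le3$. The faulty step is Proposition 1 of [1], whose arbitrarily small constant contradicts the law of the iterated logarithm. The penalty $\frac32\ln\ln n$ used in the DNA application of [1] does satisfy (6).

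We turn to growing partitions. Let $\Lambda_n$ be the smallest $y\ge0$ such that, within each class, the edges $\{i,j\}$ with $G_n(i,j)\le y$ connect all the parts.

For an admissible sequence, cut the integers at the powers of two and at the changes of partition. We call the resulting intervals *blocks*. A block starting at $n$ lies in $[n,2n]$, and each large dyadic interval contains at most $J+1$ blocks. Apply Proposition 1-ii on each block, followed by the Borel–Cantelli lemma. If $\lambda_n/m_n\to0$, then almost surely, for all large $n$,
$$\hat{\mathcal P}_n=\mathcal P^*_{o_n}\iff\Lambda_n<\lambda_n .\tag{8}$$

For a class with $b$ parts and dimension $q$, let $\Theta(t)$ be the smallest $y\ge0$ such that the edges with $|U_{ij}(t)|\le y$ connect $\{1,\dots,b\}$. It is zero if $q=0$. On the event of Proposition 1,
$$\Big|\sqrt{2\Lambda_{\lfloor t\rfloor}}-\max_{\text{classes}}\Theta(t)\Big|\le\frac{C}{\sqrt{\ln n}},\qquad n\le t\le2n.\tag{9}$$
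The same bound holds for the version $\Lambda^{(u)}_{\lfloor t\rfloor}$ computed after deleting the first $u\le n/(\ln n)^2$ symbols. The study of $\Theta$ rests on two Gaussian estimates.

**Proposition 2.** *Let $Z_1,\dots,Z_k$ be as in (4), in dimension $q\ge1$.*

*i. For $0<\theta\le1$ and $y\ge1$, with constants depending on $q$ and $\theta$,*
$$c\,y^qe^{-y^2/2}\le\mathrm{Prob}\Big(\sup_{1\le t\le1+\theta}|Z_1(t)|\ge y\Big)\le Cy^qe^{-y^2/2}.$$

*ii. Let $0<s\le1\le r$, $\bar\rho\ge1$ and $\rho_1,\dots,\rho_k\in[0,\bar\rho]$. Except with probability*
$$C(r/s)^{q+2}\exp\Big(-c\,s^q\sum_{i\le k}e^{-\rho_i^2r^2/2}\Big),$$
*for every $t\in[1,2]$ and every $|z|\le r$ there is $i\le k$ with $|Z_i(t)-\rho_iz|\le s$. Here the constants depend on $q$ and $\bar\rho$.*

**Proof.** i. Put $H(y)=\mathrm{Prob}(|Z_1(1)|\ge y)$. For $y\ge1/2$, $H(y)$ is within constant factors of $y^{q-2}e^{-y^2/2}$. Divide $[1,2]$ into $\lceil y^2\rceil$ equal intervals. On each of them, Lévy's inequality bounds the crossing probability by $2H(y/\sqrt{1+y^{-2}})\le CH(y)$. This gives the upper bound.

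For the lower bound, let $V(v)=Z_1(e^v)$. Let $I$ be the Lebesgue measure of the set of $v\in[0,\ln(1+\theta)]$ with $|V(v)|\ge y$. The process $V$ is stationary, and $V(v)=e^{-v/2}V(0)+\sqrt{1-e^{-v}}\,\xi$, with $\xi$ standard normal and independent of $V(0)$. For $0<v\le1$, the event $|V(v)|\ge y$ forces $|V(0)|>y(1+v/4)$ or $|\xi|\ge y\sqrt v/5$. Hence
$$\mathrm{Prob}(|V(0)|\ge y,\ |V(v)|\ge y)\le CH(y)e^{-cy^2v}.$$
It follows that $\mathrm E I^2\le Cy^{-2}\mathrm EI$, and so $\mathrm{Prob}(I>0)\ge(\mathrm EI)^2/\mathrm EI^2\ge cy^2H(y)$.

ii. Take an $s/(4\bar\rho)$-net of the ball of radius $r$, and divide $[1,2]$ into intervals of length at most $s^2/(4\bar\rho r)$. This can be done with at most $C(r/s)^{q+2}$ pairs consisting of a net point $z$ and an interval $[t_0,t_1]$. Fix such a pair.

The ball of radius $s/2$ about $\rho_iz$ contains a ball of radius $s/4$ on which the norm is at most $\max(\rho_ir,1)$. The point $Z_i(t_0)$ falls in this smaller ball with probability at least $cs^qe^{-\rho_i^2r^2/2}$. Independently, $\sup_{[t_0,t_1]}|W_i(t)-W_i(t_0)|\le s/8$ with probability at least $c$. When both events occur,
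$$|Z_i(t)-Z_i(t_0)|\le s/8+\bar\rho r(t_1-t_0)/2\le s/4 .$$
Then $|Z_i(t)-\rho_iz'|\le s$ on $[t_0,t_1]$ for every $z'$ within $s/(4\bar\rho)$ of $z$. Independence over $i$ and a union bound over the pairs finish the proof. □

**Theorem 2.** *Let $(\mathcal P_n)$ be admissible. Let $(\lambda_n)$ be positive and nondecreasing, with $\lambda_n/m_n\to0$. If (6) holds with $q=d$, then $\hat{\mathcal P}_n$ is strongly consistent. If it does not hold, strong consistency fails for every fixed good partition in which a class of dimension $d$ has exactly two parts.*

**Proof.** The last assertion follows from Theorem 1 and (8). For the first, we show that a class of dimension $q\ge1$, with any number $b$ of parts and any weights, satisfies
$$\mathrm{Prob}\Big(\sup_{[1,2]}\Theta\ge\sqrt{2\lambda}\Big)\le C\lambda^{q/2}e^{-\lambda},\qquad\lambda\ge49,\tag{10}$$
with $C$ depending only on $q$.

Order the weights so that $\pi_1\le\dots\le\pi_b$. It suffices that, at each time, every $k\ge2$ has some $i<k$ with $|U_{ik}|<\sqrt{2\lambda}$. For $k\le100$ we take $i=1$ and use Proposition 2-i.

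For $k>100$ and $i<k$, put $\rho_{ik}=\sqrt{\pi_i/\pi_k}\le1$. Since $U_{ik}=(Z_i-\rho_{ik}Z_k)/\sqrt{1+\rho_{ik}^2}$, it is enough to find $i<k$ with
$$|Z_i-\rho_{ik}Z_k|<(1+\rho_{ik})\sqrt\lambda .\tag{11}$$
Put $R_k=\sqrt{2\ln k}$ and $r=\sqrt\lambda/7\ge1$, and consider two events:

- $A_k$: $\sup_{[1,2]}|Z_k|\le R_k+\frac32\sqrt\lambda$;
- $F_k$: for all $t\in[1,2]$ and $|z|\le R_k$, some $i<k$ has $|Z_i(t)-\rho_{ik}z|\le3r$.

On $A_k\cap F_k$, take for $z$ the projection of $Z_k(t)$ onto the ball of radius $R_k$. The left side of (11) is then at most $(\frac37+\frac32\rho_{ik})\sqrt\lambda$, so (11) holds.

By Proposition 2-i,
$$\sum_k\mathrm{Prob}(A_k^c)\le C\lambda^{q/2}e^{-9\lambda/8}\sum_k\frac{(1+R_k)^qe^{-R_k}}{k}\le Ce^{-\lambda}.$$
All the events $F_k$ with $R_k\le2r$ occur as soon as some $i\le100$ has $\sup_{[1,2]}|Z_i|\le r$. This fails with probability at most $(Cr^qe^{-\lambda/98})^{100}\le C'e^{-\lambda}$.

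If $R_k>2r$, apply Proposition 2-ii to $Z_1,\dots,Z_{k-1}$, with $s=1$ and radius $R_k-r$. Since $(k-1)e^{-(R_k-r)^2/2}\ge\frac12e^{rR_k/2}$,
$$\mathrm{Prob}(F_k^c)\le CR_k^{q+2}\exp(-ce^{rR_k/2})\le Ck^{-2}e^{-\lambda}.$$
The last step uses $R_k\le rR_k$ and $2\ln k+\lambda\le(rR_k)^2+49rR_k$. Summing over $k$ proves (10).

Condition (6) forces $\lambda_n\to\infty$. For a block starting at a large $n$, put $\bar\lambda_n=\min(\lambda_n,2\ln\ln n)$. On the event (9), the inequality $\Lambda_t\ge\lambda_t$ at a time of the block implies $\Theta(t)\ge\sqrt{2(\bar\lambda_n-1)}$ for some class. By (10), the block contains such a time with probability at most $C\bar\lambda_n^{d/2}e^{-\bar\lambda_n}+n^{-2}$. By Cauchy condensation, these bounds are summable over the blocks. The Borel–Cantelli lemma and (8) complete the proof. □

When a class has many parts of comparable weights, their empirical laws fill a ball so densely that a much smaller threshold connects them. The next result measures this effect from both sides.

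**Proposition 3.** *Fix $q\ge1$, $B\ge1$, $0<\theta\le1$ and $0<\varepsilon<1$. There is $b_0$ such that the following holds for every class of dimension $q$ with $b\ge b_0$ parts and $\max\pi_i\le B\min\pi_i$, and for every $h\ge\ln\ln b$. Put*
$$R=\sqrt{2\ln b},\qquad x=h+q\ln\ln b,\qquad g=\sqrt{R^2+2x}-R .$$
*Then*

*i. $\mathrm{Prob}\big(\sup_{[1,2]}\Theta>(1+3\varepsilon)Bg/\sqrt2\big)\le e^{-(1+\varepsilon/2)h}$;*

*ii. $\mathrm{Prob}\big(\sup_{[1,1+\theta]}\Theta\ge(1-\varepsilon)B^{-1}g/\sqrt2\big)\ge e^{-(1-\varepsilon/2)h}$.*

**Proof.** Limits are taken as $b\to\infty$, uniformly in $h$ and the weights. Constants may depend on $q,B,\theta,\varepsilon$. We have
$$Rg+g^2/2=x\to\infty,\qquad Rg\to\infty,\qquad R^{2q}=2^qe^{x-h},\qquad R^2\le2e^x .$$
Put $\rho_i=\sqrt{\pi_i/\min_k\pi_k}\in[1,\sqrt B]$ and $Y_i=Z_i/\rho_i$. Then $|U_{ij}|=|Y_i-Y_j|/\sqrt{\rho_i^{-2}+\rho_j^{-2}}$, so
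$$|Y_i-Y_j|\le\sqrt2\,|U_{ij}|\le\sqrt B\,|Y_i-Y_j| .\tag{12}$$
The function $f(y)=\sum_ie^{-\rho_i^2y^2/2}$ decreases from $f(0)=b$ to $0$. For $y,v\ge0$,
$$e^{-B(yv+v^2/2)}\le\frac{f(y+v)}{f(y)}\le e^{-(yv+v^2/2)} .\tag{13}$$
By Proposition 2-i, on either time interval and for $y\ge1$,
$$c_1y^qf(y)\le Q(y):=\sum_i\mathrm{Prob}\big(\sup_t|Y_i(t)|\ge y\big)\le C_1y^qf(y).\tag{14}$$

*Proof of i.* By (12), it suffices to connect the points $Y_i(t)$, at each time, by steps of length at most $(1+3\varepsilon)\sqrt B\,g$.

Suppose first that $R\le\varepsilon g$, so that $g^2\le2x\le3g^2$. A given point leaves the ball of radius $\varepsilon g$ with probability at most $Cx^{q/2}e^{-\varepsilon^2x/3}$. Hence one of the first $\lceil9/\varepsilon^2\rceil$ points stays in that ball throughout $[1,2]$, except with probability $e^{-2x}$. Also, by (13) and (14),
$$Q(R+(1+\varepsilon)g)\le Cx^{q/2}e^{-(1+\varepsilon)x}.$$
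Outside these exceptional events, every point remains within $(1+3\varepsilon)g$ of the point that stays in the small ball. Since $x\ge h$, this proves i in this case.

Suppose next that $R>\varepsilon g$, so that $x\le CR^2$. Define $r$ by $f(r)=R^qx^2$. Since $\ln(R^qx^2)=o(R^2)$, (13) gives
$$(1-o(1))R/\sqrt B\le r\le R .$$
Apply Proposition 2-ii with $s=1/R$. Except with probability $CR^{2q+4}e^{-cx^2}\le e^{-2x}$, the closed balls of radius $s$ about the points $Y_i(t)$ cover the ball $\{|z|\le r\}$ at every time. The latter ball is connected. The points within distance $s$ of it are therefore linked by steps of length at most $2s$.

Put $g'=(1+\varepsilon)\sqrt B\,g$. By (13) and (14),
$$Q(r+g')\le CR^{2q}x^2e^{-rg'-g'^2/2}\le Cx^2e^{x-h}e^{-(1+\varepsilon-o(1))x}\le\tfrac12e^{-(1+\varepsilon/2)h}.$$
If no point reaches radius $r+g'$, every point is within $g'+s$ of one of the linked points. Since $s\le\varepsilon g$ for large $b$, this proves i.

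*Proof of ii.* Now put $g'=(1-\varepsilon)g/B$, and define $r$ by $f(r)=R^qx^{-q-1}$. By (13),
$$cR\le r\le R+\sqrt{2(q+1)\ln x}.$$
As $g\le\sqrt{2x}$, we obtain $B(rg'+g'^2/2)\le(1-\varepsilon+o(1))x$. Therefore
$$(r+g')^qf(r+g')\ge cR^{2q}x^{-q-1}e^{-(1-\varepsilon+o(1))x}=e^{-h+(\varepsilon-o(1))x}.$$
By continuity, there is $y\ge r+g'$ such that
$$C_1y^qf(y)=\min\{\tfrac14,\ C_1(r+g')^qf(r+g')\}.$$
Then (14) gives $2e^{-(1-\varepsilon/2)h}\le Q(y)\le\frac14$ for large $b$.

Let $\tau_k$ be the first time $t\ge1$ at which $|Y_k(t)|\ge y$. Let $E_k$ be the event that $k$ is the only index with $\tau_k\le1+\theta$, and that no other point is within $g'$ of $Y_k(\tau_k)$ at time $\tau_k$.

Condition on a path of $Y_k$ with $\tau_k\le1+\theta$. The other paths are independent of it, so one of them reaches radius $y$ with probability at most $\frac14$. The ball of radius $g'$ about $Y_k(\tau_k)$ lies in $\{|z|\ge r\}$. The expected number of other points in it at time $\tau_k$ is thus at most
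$$Cg^qf(r)=C(Rg)^qx^{-q-1}\le C/x\le\tfrac14 .$$
Hence $\mathrm{Prob}(E_k)\ge\frac12\mathrm{Prob}(\tau_k\le1+\theta)$. The events $E_k$ are disjoint, so their union has probability at least $Q(y)/2$. On $E_k$, (12) gives $\Theta(\tau_k)\ge g'/\sqrt2$. □

We can now prove the main theorem.

**Theorem 3.** *Let $(\mathcal P_n)$ be admissible, with $M_n=|\mathcal P_n|\to\infty$ and*
$$\limsup_{n\to\infty}\frac{\max_{\Gamma\in\mathcal P_n}\pi(\Gamma)}{\min_{\Gamma\in\mathcal P_n}\pi(\Gamma)}\le B<\infty .$$
*Put $\ell_n=\ell(n,M_n)$, as in (2). Then, almost surely,*
$$B^{-2}\le\limsup_{n\to\infty}\frac{\Lambda_n}{\ell_n}\le B^2 .$$
*In particular, suppose that $B=1$ and $\lambda_n/m_n\to0$. Then $\hat{\mathcal P}_n$ is strongly consistent if $\liminf\lambda_n/\ell_n>1$. It is almost surely wrong infinitely often if $\limsup\lambda_n/\ell_n<1$.*

**Proof.** Replacing $B$ by a slightly larger number, we may assume that the ratio of the weights is at most $B$ for all large $n$. Fix $0<\varepsilon<1/2$ and $0<\theta\le1$.

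Consider any good partition with $M$ parts and weight ratio at most $B$ that satisfies Definition 3-i at $n$. Each part has weight at most $B/M$, so every class has between $cM$ and $M\le n$ parts. Apply Proposition 3 to each class of positive dimension, with $h=\ln\ln n$. Since $g=2x/(\sqrt{R^2+2x}+R)$, we have
$$g^2/4\le(1+o(1))\,\ell(n,M)\qquad(M\to\infty),$$
with asymptotic equality for a class of dimension $d$. Moreover, $\sqrt{\ell(n,M)}\ge c\ln\ln n/\sqrt{\ln n}$, so the error in (9) is negligible. Thus, for $M$ large and every $0\le u\le n/(\ln n)^2$,
$$\mathrm{Prob}\Big(\max_{n\le t\le2n}\Lambda^{(u)}_t>(1+4\varepsilon)^2B^2\,\ell(n,M)\Big)\le C(\ln n)^{-1-\varepsilon/2},\tag{15}$$
$$\mathrm{Prob}\Big(\max_{n\le t\le(1+\theta)n}\Lambda^{(u)}_t\ge(1-2\varepsilon)^2B^{-2}\,\ell(n,M)\Big)\ge\tfrac12(\ln n)^{-1+\varepsilon/2}.\tag{16}$$
Both estimates are uniform over such partitions. Also, $\ell(t,M)/\ell(n,M)\to1$ uniformly for $t\in[n,2n]$.

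Apply (15) with $u=0$ at the start of each block. The bounds are summable over the blocks. The Borel–Cantelli lemma, followed by $\varepsilon\downarrow0$, gives the upper bound.

For the lower bound, put $j_k=\lceil k(\ln k)^2\rceil$ and $\theta=1/(4J+4)$. By Definition 3-ii, for large $k$ there is an integer $n_k\in[2^{j_k},2^{j_k+1}]$ such that the partition is constant on $[n_k,(1+\theta)n_k]$. Let $E_k$ be the event in (16) with $n=n_k$ and $u=4n_{k-1}$. This value of $u$ is allowed for large $k$, because $j_k-j_{k-1}\ge(\ln k)^2-1$.

The event $E_k$ depends only on the symbols with indices in $(4n_{k-1},2n_k]$. By (3),
$$\mathrm{Prob}(E_k\mid X_1^{2n_{k-1}})\ge\tfrac14(\ln n_k)^{-1+\varepsilon/2}.$$
These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k$ occur almost surely.

By (9) and the Borel–Cantelli lemma, almost surely $\sqrt{\Lambda_t^{(u)}}$ and $\sqrt{\Lambda_t}$ differ by $O((\ln n_k)^{-1/2})$ on $[n_k,(1+\theta)n_k]$ for all large $k$. This is negligible compared with $\sqrt{\ell_{n_k}}$. Letting $\varepsilon\downarrow0$ gives the lower bound. The statements about $\hat{\mathcal P}_n$ follow from (8). □

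If $\ln M_n=o(\ln\ln n)$, then $\ell_n\sim\frac12\ln\ln n$. If $M_n=n^{\beta+o(1)}$ with $0<\beta<1$, then
$$\ell_n\sim\frac{(d+1)^2}{8\beta}\,\frac{(\ln\ln n)^2}{\ln n}\longrightarrow0 .\tag{17}$$

**Remark 2.** The passage from $\delta_{\mathcal P}$ to $\delta^*_{\mathcal P}$ is essential. In an admissible sequence, take a class of positive dimension with $b_n\to\infty$ parts. Its $\lfloor b_n/2\rfloor$ disjoint pairs give independent standard normal vectors $U_{ij}(n)$. By Proposition 1, some equivalent pair has $G_n(i,j)\ge(1-\varepsilon)\ln b_n$, with probability tending to one. Requiring $\delta_{\mathcal P}<1$ for all equivalent pairs therefore needs a penalty at least of order $\ln b_n$. The same is true of the global EDC maximizer when $\gamma$ is the identity, since detaching those two parts from their class gains at least $G_n(i,j)$ and costs $2\lambda_n$.

## 3. Application

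Theorem 3 starts from a good partition with nearly equal weights. We now construct one from the sample, for any chain satisfying the assumptions of Section 1, without using its order or its transition probabilities.

Fix $0<\beta<1$. For $2^j\le n<2^{j+1}$ with $j$ large, put $o=j^2$, $l=\lfloor\sqrt j\rfloor$ and $u_j=\lfloor2^j/j^3\rfloor$.

i. Compute the empirical distribution $\hat\pi$ of the words of length $o$ in the pilot sample $X_1^{u_j}$.

ii. For each $s\in\Delta^l$, list lexicographically the words of $\Delta^o$ that end in $s$. Let $\hat\pi(s)$ be the empirical mass of this list, and discard the list if its mass is zero.

iii. Cut each remaining list into $k_s=\lceil2^{\beta j}\hat\pi(s)\rceil$ consecutive parts. For $k<k_s$, the $k$th part ends at the first word where the cumulative empirical mass reaches $k\hat\pi(s)/k_s$.

iv. Compute $\hat{\mathcal P}_n$ from these parts, as in Definition 2, using the counts of $X_{2u_j+1}^n$.

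Words of probability zero never occur, and we identify each part with its intersection with $\Omega_o$. The level $\Lambda_n$ is defined from the same parts and counts.

**Corollary 1.** *For this procedure, almost surely,*
$$\limsup_{n\to\infty}\frac{\Lambda_n\ln n}{(\ln\ln n)^2}=\frac{(d+1)^2}{8\beta}.$$
*Suppose that $\lambda_n/n^{1-\beta}\to0$. Then $\hat{\mathcal P}_n$ is strongly consistent if*
$$\liminf_{n\to\infty}\frac{\lambda_n\ln n}{(\ln\ln n)^2}>\frac{(d+1)^2}{8\beta}.$$
*It is almost surely wrong infinitely often if the corresponding upper limit is smaller than $(d+1)^2/(8\beta)$.*

**Proof.** Put $\tau=2^{-(1+\beta)j/2}$. By irreducibility and $d\ge1$, every path of $|\Omega_{o^*}|$ steps visits a state whose transition law is not a point mass. Hence each word of length $o$ has probability at most $Ce^{-co}\le\tau$. Each list of positive probability has probability at least $cp^l=2^{-o(j)}$. We can therefore cut these lists into nonrandom intervals, called cells, with probabilities in $[\tau,3\tau]$.

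Let $H_j$ be the event that $|\hat\pi(I)/\pi(I)-1|\le1/j$ for every cell $I$. By (F1),
$$\mathrm{Prob}(H_j^c)\le C\tau^{-1}\exp(-c\,u_j\tau/j^4),$$
which is summable in $j$. Every interval $I$ of such a list consists of whole cells and portions of at most two others. On $H_j$, therefore,
$$|\hat\pi(I)-\pi(I)|\le\pi(I)/j+12\tau .$$
In particular, single words have empirical mass $O(\tau)$, and $k_s\to\infty$ uniformly. Each part has empirical mass
$$\hat\pi(s)/k_s+O(\tau)=(1+o(1))2^{-\beta j},$$
and so it has weight $(1+o(1))2^{-\beta j}$, uniformly on $H_j$. The parts are good once $l\ge o^*$, and Definition 3-i holds at $2^j$.

Condition on a pilot sample in $H_j$. The partition is then fixed. By (3), estimates (15) and (16) hold conditionally, up to a factor $2$, with $n=2^j$, $u=2u_j$, $\theta=1/2$ and any fixed $B>1$. Summing (15) over $j$ gives the upper bound on the limit superior.

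For the lower bound, use the stages $j_k=\lceil k(\ln k)^2\rceil$. For large $k$, stage $j_k$ ends before time $u_{j_{k+1}}$. Lévy's lemma therefore applies to the events in (16), with the filtration generated by the successive pilot samples. Letting $B\downarrow1$ and $\varepsilon\downarrow0$, and using (17), gives the stated limit.

The same conditioning, applied to Proposition 1-ii, proves (8) for this procedure. The remaining assertions follow. □

Since $d+1\le|\Delta|$, the penalty $c(\ln\ln n)^2/\ln n$ with $c>|\Delta|^2/(8\beta)$ works for all the chains considered here. With $\gamma$ the identity, so do $w_n=\ln\ln n$ and $w_n=1$, for every $\alpha>0$.

## 4. Conclusions

For a fixed pair of equivalent parts and a nondecreasing penalty, Theorem 1 determines exactly when the EDC eventually merges them. It supplies the restriction on the constant that is missing in [1]. Theorem 2 shows that, with the ultrametric of Definition 2, the same condition suffices for every admissible sequence of partitions, as long as $\lambda_n/m_n\to0$.

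Theorem 3 goes below the scale $\ln\ln n$. On admissible partitions with a diverging number of parts of asymptotically equal weights, the critical penalty is (2). When the weights are only comparable, (2) is correct up to constants. Corollary 1 attains the scale $(\ln\ln n)^2/\ln n$, with its exact constant, when the order is unknown.

These conclusions concern single linkage, and by Remark 2 they do not extend to the global EDC maximizer. They are asymptotic and do not assert greater power in finite samples, since a finer initial partition leaves fewer observations in each part. For a particular sequence of partitions with unbounded weight ratios, we have proved only the sufficient condition of Theorem 2.
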